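\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{example}{Example}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On data-driven absolute stabilization of right-invertible systems:
Aizerman's conjecture holds for linear periodic feedback design in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give an exact condition for the absolute stabilizability of a class of continuous-time Lur'e systems. The nonlinearities are unknown and time-invariant, and each obeys a quadratic constraint that describes a bounded sector. We assume that their arguments are measured, and that the transfer matrix from the control to these arguments is right invertible. We prove that one linear periodic controller achieves global exponential stability for all the nonlinearities if and only if each linear system in the sector can be stabilized separately. Aizerman's conjecture, which is false for analysis, is therefore true for this design problem. Nonlinearities of a scalar argument need no slope bound. Those of a vector argument need a known Lipschitz bound, which can be arbitrarily large. The condition is a rank test on sufficiently rich noise-free samples of the input, the state, its derivative and the nonlinearity. Examples show that the equivalence fails for linear time-invariant controllers, for arbitrarily time-varying nonlinearities, and in discrete time.
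\end{abstract}

\section{Introduction}
A Lur'e system is a linear system in feedback with a nonlinearity of which only a sector is known. It is absolutely stable if it is globally stable for every nonlinearity in the sector. An obvious necessary condition is stability for every linear gain in the sector. Aizerman asked whether this condition is also sufficient \cite{aizerman}. It is not, see \cite{leonov} for a survey of the counterexamples. The theory has since relied on sufficient conditions, such as the circle, Popov and O'Shea--Zames--Falb criteria. Even the last of these, which concerns slope-restricted nonlinearities, has recently been shown not to be necessary \cite{kharitenko}.

Control design has followed the same route: one looks for a feedback under which the loop passes one of these tests \cite{arcak}. Building on \cite{willems,depersis}, Luppi, De Persis and Tesi \cite{luppi} showed that such a design can be carried out from samples of the input, the state and the nonlinearity. Van Waarde and Camlibel \cite{finsler} characterized the data that are informative for it, and Vahedi Noori and Seiler \cite{noori} gave data-based analysis conditions with optimized quadratic constraints. The necessary and sufficient conditions in \cite{luppi,finsler} concern the existence of a common quadratic Lyapunov function. When they fail, one does not know whether the system can be absolutely stabilized in some other way.

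The answer depends on the kind of uncertainty. For dynamic uncertainty described by integral quadratic constraints, nonlinear controllers do no better than linear $\mathcal H_\infty$ designs \cite{savkin}. For an unknown constant gain, linear time-invariant controllers can have a finite margin \cite{tannenbaum} that periodic ones overcome \cite{kpt}. Linear periodic controllers that first probe and then act can handle large families of linear plants \cite{millerrossi,miller}. These controllers rely on superposition, since the response to a small probe must predict the response to the action. A nonlinearity in a sector allows no such prediction, because its values at different points are unrelated.

In this paper, we show that a time-invariant nonlinearity is nevertheless no harder to stabilize than an unknown constant gain, provided that the control can steer its argument.

\textbf{Contribution.} We consider continuous-time systems with any number of time-invariant nonlinearities, each in a bounded sector. Their arguments are measured, and the transfer matrix from the control to the arguments is right invertible. Nonlinearities of a vector argument also have a known, but arbitrary, Lipschitz bound. We prove that a finite-dimensional \emph{linear} periodic controller absolutely stabilizes the system if and only if each linear system in the sector can be stabilized separately, and that no decay rate is lost. The condition can be checked on the data used in \cite{luppi}. For one scalar nonlinearity and state feedback, it says that the sector avoids an explicit set of gains, which is finite unless it contains every gain. The result is an existence theorem, and we do not bound the order or the gains of the controller.

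The proof borrows three ideas. The first is the alternation of probing and acting in \cite{millerrossi,miller}. The second is the reshaping of a nonlinearity by dither \cite{zames}. The third is the reduction to zero dynamics with one-sided inputs, which \cite{camlibel} combined with Brammer's theory \cite{brammer} to decide the controllability of a \emph{known} conewise linear system. Two steps are, to our knowledge, new. One is a pulse that makes every nonlinearity in the sector act as a map with only two slopes (Lemma \ref{lem:pulse}). The other is a fixed linear procedure that steers the zero dynamics for all such maps at once (Lemma \ref{lem:plan}).

\textbf{Structure.} Section \ref{sec:framework} describes the systems and the data. Section \ref{sec:main} states the main result, discusses it, and marks its limits with three examples. The controller is constructed in Section \ref{sec:build}. Section \ref{sec:concl} concludes the paper.

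\section{Framework and problem formulation}\label{sec:framework}
We consider the system
\begin{equation}\label{plant}
\dot x=Ax+Bu+Lv,\qquad z=Hx,\qquad v=f(z),\qquad y=Cx,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $z\in\R^p$ and $v\in\R^q$. The controller measures $y$, so state feedback is the case $C=I$. We write $|\cdot|$ for the Euclidean norm and its induced norm, and $^*$ for the conjugate transpose.

The nonlinearity consists of finitely many blocks $v^i=f^i(z^i)$, where $z^i\in\R^{p_i}$ and $v^i\in\R^{q_i}$ partition $z$ and $v$. Each block satisfies
\begin{equation}\label{qc}
\begin{bmatrix}z^i\\ f^i(z^i)\end{bmatrix}^\top
\begin{bmatrix}Q_i&S_i\\ S_i^\top&R_i\end{bmatrix}
\begin{bmatrix}z^i\\ f^i(z^i)\end{bmatrix}\ge0
\qquad\text{for all } z^i .
\end{equation}
The matrices are known, with $R_i\prec0$ and $\bar Q_i:=Q_i-S_iR_i^{-1}S_i^\top\succeq0$. Without the last inequality no map satisfies \eqref{qc}.

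For $\ell>0$, let $\mathcal F_\ell$ be the set of locally Lipschitz maps $f$ that satisfy \eqref{qc} and whose blocks with $p_i\ge2$ have global Lipschitz constant at most $\ell$. Let $\mathcal D$ be the compact set of real block-diagonal matrices $\Delta$ such that $f(z)=\Delta z$ satisfies \eqref{qc}. Two cases are of particular interest.
\begin{enumerate}
\item {\it (Classical Lur'e systems)} If $p_i=q_i=1$ for all $i$, then \eqref{qc} places each nonlinearity in its own bounded sector. The class $\mathcal F_\ell$ does not depend on $\ell$. No slope bound, monotonicity or oddness is assumed.
\item {\it (One multivariable block)} With a single block, \eqref{qc} is the constraint of \cite{luppi}. It covers norm-bounded maps and gradients of smooth strongly convex functions.
\end{enumerate}

A \emph{linear periodic controller} is a finite-dimensional system
\begin{equation}\label{controller}
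\dot x_c=A_c(t)x_c+B_c(t)y,\qquad u=C_c(t)x_c+D_c(t)y,
\end{equation}
whose coefficients are bounded and piecewise continuous and have a common period. The closed-loop state is $\chi=(x,x_c)$.

\begin{definition}
Let $\alpha\ge0$. The controller \eqref{controller} is absolutely stabilizing on $\mathcal F_\ell$ with rate $\alpha$ if there are $c>0$ and $\alpha'>\alpha$ such that
$|\chi(t)|\le c\,\e^{-\alpha'(t-t_0)}|\chi(t_0)|$
for all $f\in\mathcal F_\ell$, all $t\ge t_0$ and all $\chi(t_0)$. \qedp
\end{definition}

The case $\alpha=0$ is absolute stability, in a form that is exponential and uniform in $f$.

\subsection{Problem formulation}
The matrices $H$ and $C$ are known, while $A$, $B$, $L$ and $f$ are not. As in \cite{luppi}, an offline experiment provides finitely many noise-free samples of $u$, $x$, $\dot x$ and $v$. They form the columns of the matrices $U_0$, $X_0$, $X_1$ and $F_0$, so that
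\begin{equation}\label{data}
X_1=AX_0+LF_0+BU_0 .
\end{equation}
We want to decide from these data whether an absolutely stabilizing controller exists. We fix $\alpha\ge0$ and make three assumptions.

\begin{assume}\label{as:data}
The matrix $\Psi_0:=\begin{bmatrix}X_0^\top&F_0^\top&U_0^\top\end{bmatrix}^\top$ has rank $n+q+m$. \qedp
\end{assume}

\begin{assume}\label{as:inv}
The rational matrix $H(sI-A)^{-1}B$ has rank $p$. \qedp
\end{assume}

\begin{assume}\label{as:meas}
$\ker C\subseteq\ker H$, and the pair $(A+\alpha I,C)$ is detectable. \qedp
\end{assume}

Assumption \ref{as:data} is the richness condition of \cite[Section IV]{luppi}. It gives $\begin{bmatrix}A&L&B\end{bmatrix}=X_1\Psi_0^\dagger$, so the linear part is available for design. The nonlinearity remains unknown.

Assumption \ref{as:inv} is right invertibility. For scalar $z$, it only says that the transfer function from $u$ to $z$ is not identically zero. No condition is placed on the relative degree or on the location of the zeros. Some assumption of this kind is needed, since for $B=0$ the theorem below would be Aizerman's original conjecture.

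Assumption \ref{as:meas} always holds for state feedback. Its first part says that $z$ can be computed from $y$. Given the first part, the second is necessary, because an unobservable mode of $(A,C)$ produces $y=0$ and $v=0$. The signal $v$ is not measured online.

\section{Deciding absolute stabilizability from data}\label{sec:main}
In this section, we show that the nonlinear problem has the same answer as its linear instances.

\begin{theorem}\label{thm:main}
{\it (Aizerman's condition is exact for design)}
Consider system \eqref{plant}, \eqref{qc}, let $\alpha\ge0$, and let Assumptions \ref{as:data}--\ref{as:meas} hold. The following statements are equivalent.
\begin{enumerate}
\item For every $\ell>0$ there is a linear periodic controller that is absolutely stabilizing on $\mathcal F_\ell$ with rate $\alpha$.
\item For every $\Delta\in\mathcal D$ the pair $(A+L\Delta H+\alpha I,B)$ is stabilizable.
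\item For every $\Delta\in\mathcal D$ and every $\lambda\in\mathbb C$ with $\re\lambda\ge-\alpha$,
\begin{equation}\label{test}
\rank\begin{bmatrix}X_1-\lambda X_0\\ F_0-\Delta HX_0\end{bmatrix}=n+q .
\end{equation}
\end{enumerate}
When they hold, the controller in 1) can be chosen with the following further property. If a bounded measurable disturbance $d$ is added to the equation for $\dot\chi$, then
\begin{equation}\label{iss}
|\chi(t)|\le c\,\e^{-\alpha'(t-t_0)}|\chi(t_0)|+c\sup_{[t_0,t]}|d| ,
\end{equation}
where $c$ and $\alpha'>\alpha$ do not depend on $f\in\mathcal F_\ell$.
\end{theorem}

{\it Proof.} By \eqref{data}, the matrix in \eqref{test} equals
\[
\begin{bmatrix}A-\lambda I&L&B\\ -\Delta H&I&0\end{bmatrix}\Psi_0 .
\]
By Assumption \ref{as:data}, its rank is $q+\rank\begin{bmatrix}A+L\Delta H-\lambda I&B\end{bmatrix}$. Hence 2) and 3) are equivalent by the Hautus test.

If 2) fails, there are $\Delta\in\mathcal D$, $\psi\ne0$ and $\lambda$ with $\re\lambda\ge-\alpha$ such that, for $f(z)=\Delta z$, every input gives $\psi^*x(t)=\e^{\lambda t}\psi^*x(0)$. This $f$ belongs to $\mathcal F_\ell$ for large $\ell$, so 1) fails.

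The implication from 2) to 1) and the estimate \eqref{iss} are proved in Section \ref{sec:build}. \qedp

\subsection{Discussion}

\subsubsection{No other controller does better}
The necessity argument applies to arbitrary inputs. If \eqref{test} fails, some admissible linear system cannot be stabilized at rate $\alpha$ even by a nonlinear controller that knows $f$. Under our assumptions, linear periodic controllers therefore attain every sector and every worst-case decay rate that can be attained at all.

\subsubsection{Only finitely many $\lambda$ matter}
Consider the pencil
\[
P(\lambda):=\begin{bmatrix}X_1-\lambda X_0\\ F_0\\ HX_0\end{bmatrix},
\qquad
\rank P(\lambda)=q+\rank\begin{bmatrix}A-\lambda I&B\\ H&0\end{bmatrix}.
\]
Assumption \ref{as:inv} holds exactly when $P(\lambda)$ has full row rank for some $\lambda$, so it too can be checked on the data. The rank then drops only at the invariant zeros of $(A,B,H)$, of which there are at most $n-p$. Condition \eqref{test} fails at $(\lambda,\Delta)$ if and only if $P(\lambda)$ has a nonzero left null vector $\begin{bmatrix}\psi^*&a^*&b^*\end{bmatrix}$ with $b^*=-a^*\Delta$.

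Let $p=q=1$. A zero excludes every gain if the left kernel has dimension at least two, or if $a=b=0$. Otherwise it excludes the gain $-b/a$ when this is a real number, and it excludes no gain when it is not. Thus, unless all gains are excluded, the zeros with $\re\lambda\ge-\alpha$ exclude at most $n-1$ gains. A sector $[k_1,k_2]$ can be absolutely stabilized if and only if it contains none of them.

\subsubsection{Robustness}
The proof gives a contraction over each period, see \eqref{period}. Hence a disturbance with $|d|\le\omega|\chi|$ preserves exponential stability when $\omega$ is small enough. This covers small deviations of $A$, $B$, $L$ from the values used in the design. It also covers slowly varying nonlinearities, namely $f(t,\cdot)\in\mathcal F_\ell$ with $|f(t,z)-f(s,z)|\le\omega|t-s||z|$ and $\omega$ small. To see this, freeze $f$ at the start of each period and treat the difference as $d$.

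\subsection{Examples}
In all three examples the state is measured. The first shows that the gain over linear time-invariant design can be infinite.

\begin{example}\label{ex:lti}
{\it (Time-invariant controllers)} Let $\alpha=0$ and
\begin{equation}\label{ex}
\dot\eta_1=\eta_1-\eta_2+z,\qquad \dot\eta_2=\eta_1+\eta_2+v,\qquad \dot z=u,\qquad |f(z)|\le\gamma|z| .
\end{equation}
With $\eta=\eta_1+\mathrm i\eta_2$ we have $\dot\eta=(1+\mathrm i)\eta+z+\mathrm iv$. For $v=kz$ the system is controllable, because $1+\mathrm ik\ne0$ for real $k$. By Theorem \ref{thm:main}, it can be absolutely stabilized for \emph{every} $\gamma$.

Suppose instead that a linear time-invariant controller, of any order and fed by both $x$ and $v$, stabilizes all the constant gains $|k|\le\gamma$. We argue by conformal mapping, as in \cite{tannenbaum}. Let $W(s)$ be the closed-loop transfer function from $v$ to $z$. On $\re s\ge0$ it is analytic, and $1-kW(s)\ne0$ for $|k|\le\gamma$. The transfer function from $v$ to $\eta$ is $(W(s)+\mathrm i)/(s-1-\mathrm i)$, so $W(1+\mathrm i)=-\mathrm i$.

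The function $(1+\gamma W)/(1-\gamma W)$ omits $(-\infty,0]$. Its principal square root $\Omega$ therefore maps the right half-plane into itself and is real for real $s$. The Schwarz--Pick lemma, applied to $s$ and $\bar s$, gives $|\arg\Omega(s)|\le|\arg s|$. At $s=1+\mathrm i$ this reads $\arctan\gamma\le\pi/4$, that is, $\gamma\le1$. This limit holds whatever criterion or Lyapunov function is used to certify the design. \qedp
\end{example}

\begin{example}
{\it (Time-varying nonlinearities)} The definition in \cite{luppi} allows $f$ to depend arbitrarily on time. Theorem \ref{thm:main} does not extend to that class. Consider \eqref{ex} with $\gamma>1$, $\eta(0)=1$, any deterministic causal controller, and $v=\varsigma(t)\gamma|z|$ with $\varsigma(t)\in\{-1,1\}$.

Choose $\beta\in(1/\gamma,1)$ and $h>0$ with $\beta(1+h)\le1$ and $\gamma(\beta-h)\ge1$. Start with $\varsigma=1$, and flip $\varsigma$ whenever $\varsigma\eta_2=-h|\eta|$. Then $\varsigma\eta_2\ge-h|\eta|$ at all times. The function $U=|\eta|+\beta\varsigma\eta_2$ increases at each flip. Between flips,
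\[
\dot U\ge(1-\beta-\beta h)|\eta|+\big(\gamma(\beta-h)-1\big)|z|\ge0 .
\]
Hence $2|\eta|\ge U\ge1$. The flips cannot accumulate while the solution exists, since $\eta_2/|\eta|$ moves by $2h$ between two of them. For this $\varsigma(\cdot)$, the solution either ceases to exist or does not converge to zero. \qedp
\end{example}

\begin{example}
{\it (Discrete time)} Consider $\eta^+=8\eta+z+f(z)$, $z^+=u$, with $|f(z)|\le|z|/2$. Every linear member is controllable. Fix any deterministic causal controller, and let $\eta(0)=1$ and $z(0)=0$. We build a time-invariant $f$ along the trajectory, starting from $f=0$ on $[-4,4]$.

Suppose that $f$ has been defined on $[-4|\eta(t)|,4|\eta(t)|]$. If $z(t)$ lies in this interval, then $|\eta(t+1)|\ge(8-6)|\eta(t)|$. Otherwise set $f(z(t))=\pm z(t)/2$, with the sign for which $|\eta(t+1)|\ge|z(t)|/2>2|\eta(t)|$. In both cases $z(t)$ lies in $[-4|\eta(t+1)|,4|\eta(t+1)|]$, and we extend $f$ to this interval piecewise linearly within the sector. The resulting $f$ is locally Lipschitz, and $|\eta(t)|\ge2^t$. \qedp
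\end{example}

\section{Constructing the controller}\label{sec:build}
We now assume statement 2) of Theorem \ref{thm:main} and fix $\ell$. A fast inner loop will make $z$ follow trains of pulses. In each period, short trains are used to evaluate the effect of the nonlinearity, and longer trains then drive the unstable zero dynamics close to the origin.

\subsection{A normal form}
Constraint \eqref{qc} can be written as
$|(-R_i)^{1/2}(v^i+R_i^{-1}S_i^\top z^i)|\le|\bar Q_i^{1/2}z^i|$.
Stabilizability is an open property and $\mathcal D$ is compact, so 2) remains true when a small positive multiple of the identity is added to each $Q_i$. We may thus assume $\bar Q_i\succ0$, and take the two vectors in the last inequality as new variables $v^i$ and $z^i$. This changes $\ell$, rescales $L$ and $H$, and modifies $A$ by an injection of $z$. Assumptions \ref{as:inv} and \ref{as:meas} are preserved. From now on the constraints are
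\[
|f^i(z^i)|\le|z^i| .
\]
The class $\mathcal F_\ell$ is invariant under the dilations $f\mapsto f(s\,\cdot)/s$, $s>0$.

We use the canonical form of Morse \cite{morse}. Under Assumption \ref{as:inv} it provides matrices $K_1$ and $K_z$, and changes of state, input and output coordinates, in which $(A+BK_1+K_zH,B,H)$ is the direct sum of three systems. The first has no input and no output. The second is controllable and has no output. The third consists of $p$ chains of integrators, of lengths $n_1,\dots,n_p\ge1$, each with its own input and output.

We modify $K_1$ so that the second system has its spectrum in $\re\lambda<-\alpha$. Let $\eta=Zx\in\R^{n_0}$ be the part of the first system with spectrum in $\re\lambda\ge-\alpha$. Then $Z$ has full row rank, and there are matrices $A_0$, $B_0$, $L_0$ with
\begin{equation}\label{Z}
ZA=A_0Z+B_0H,\qquad ZB=0,\qquad ZL=L_0 ,
\end{equation}
where all the eigenvalues of $A_0$ satisfy $\re\lambda\ge-\alpha$.

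Choose $K_o$ so that $A-K_oC+\alpha I$ is Hurwitz, and set
\begin{equation}\label{obs}
\dot{\hat x}=A\hat x+Bu+K_o(y-C\hat x),\qquad u=K_1\hat x+E\tilde u ,
\end{equation}
where $E$ routes $\tilde u\in\R^p$ to the inputs of the chains. Let $\xi$ be the state of the chains. Let $w$ collect the remaining coordinates of $x$ and the error $x-\hat x$. Then
\begin{subequations}\label{nf}
\begin{align}
\dot\eta&=A_0\eta+g(z),\qquad g(z):=B_0z+L_0f(z),\label{nf1}\\
\dot w&=A_1w+B_1z+L_1v,\label{nf2}\\
\dot\xi&=A_2\xi+E_2\tilde u+D_2w+B_2z+L_2v,\qquad z=H_2\xi .\label{nf3}
\end{align}
\end{subequations}
The matrix $A_1+\alpha I$ is block triangular and Hurwitz. The pair $(A_2,E_2)$ describes the chains, and $z$ is an invertible linear function of their first coordinates.

If $n_0=0$, the three lemmas below are not needed, and the proof in Section \ref{sec:finish} applies with no registers and with $a\equiv0$. We assume $n_0\ge1$.

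Let $B_0^i$ and $L_0^i$ be the block columns of $B_0$ and $L_0$. For a unit vector $\bar z\in\R^p$ supported in block $i$, define the compact convex set
\[
\mathcal K(\bar z):=\{B_0\bar z+L_0^ik:\ k\in\R^{q_i},\ |k|\le1\}.
\]
It contains $g(s\bar z)/s$ for all $s\ne0$ and all $f\in\mathcal F_\ell$.

\begin{lemma}\label{lem:dir}
There are $a_0>0$ and unit vectors $z_1,\dots,z_N$, each supported in one block, such that the sets $\mathcal K_\nu:=\mathcal K(z_\nu)$ satisfy
\begin{equation}\label{a0}
\sum_{\nu=1}^N\min_{\kappa\in\mathcal K_\nu}|\psi^*\kappa|^2\ge a_0|\psi|^2
\end{equation}
for every left eigenvector $\psi\in\mathbb C^{n_0}$ of $A_0$.
\end{lemma}

{\it Proof.} Let $\psi^*A_0=\lambda\psi^*$ with $\psi\ne0$, and suppose that $0\in\psi^*\mathcal K(\bar z)$ for every $\bar z$. Then, for each $i$ and each $z^i$, the equation $\psi^*L_0^ik=-\psi^*B_0^iz^i$ has a real solution with $|k|\le|z^i|$. The real solution of least norm is linear in $z^i$, say $k=\Delta_iz^i$, and $|\Delta_i|\le1$. Thus $\Delta=\diag(\Delta_i)\in\mathcal D$ satisfies $\psi^*(B_0+L_0\Delta)=0$. By \eqref{Z}, $\psi^*Z(A+L\Delta H)=\lambda\psi^*Z$ and $\psi^*ZB=0$, which contradicts 2).

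Hence each $\psi$ has a $\bar z$ with $\min_{\kappa\in\mathcal K(\bar z)}|\psi^*\kappa|>0$. This minimum is continuous in $\psi$, and the unit left eigenvectors form a compact set. A finite subcover gives \eqref{a0}. \qedp

\subsection{Pulses that reduce a nonlinearity to two slopes}
Let $\mathcal G$ be the set of tuples $G=(G_1,\dots,G_N)$ of maps $\R\to\R^{n_0}$ of the form
\[
G_\nu(\sigma)=\begin{cases}\kappa_\nu^+\sigma,&\sigma\ge0,\\ \kappa_\nu^-\sigma,&\sigma<0,\end{cases}
\qquad \kappa_\nu^+,\kappa_\nu^-\in\mathcal K_\nu .
\]
These maps have a common Lipschitz constant. The next lemma replaces $\mathcal F_\ell$ by the finite-dimensional family $\mathcal G$.

\begin{lemma}\label{lem:pulse}
Let $\bar\sigma,\delta>0$. There are $\delta'>0$ and a smooth function $\varphi:[0,1]\to[0,\infty)$, which vanishes near $0$ and $1$ and has $\int_0^1\varphi\le2$, with the following property. For every $f\in\mathcal F_\ell$ there is $G\in\mathcal G$ such that
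\[
\Big|\int_0^1g(\zeta(\tau))\,d\tau-G_\nu(\sigma)\Big|\le\delta
\]
for all $\nu$, all $|\sigma|\le\bar\sigma$, and all Lipschitz curves $\zeta$ with $|\zeta-\sigma\varphi z_\nu|+|\zeta'-\sigma\varphi'z_\nu|\le\delta'$ almost everywhere.
\end{lemma}

{\it Proof.} Put $c_g=|B_0|+|L_0|$, so that $|g(z)|\le c_g|z|$. For $M>1$, let
\[
\varphi(\tau)=\frac1{\tau\ln M}\quad\text{on}\quad\mathcal I:=\Big[\frac1{2M},\frac12\Big].
\]
Then $\int_{\mathcal I}\varphi=1$. Extend $\varphi$ to a smooth nonnegative function that vanishes near $0$ and $1$ and whose integral outside $\mathcal I$ is at most $1/M$. With $k_\nu(s)=g(sz_\nu)/s\in\mathcal K_\nu$, define
\[
\kappa_\nu^\pm:=\frac1{\ln M}\int_{\mathcal I}k_\nu(\pm\varphi(\tau))\frac{d\tau}\tau\in\mathcal K_\nu .
\]
For $\sigma\ne0$ we have
\[
\int_{\mathcal I}g(\sigma\varphi z_\nu)\,d\tau=\frac\sigma{\ln M}\int_{\mathcal I}k_\nu\Big(\frac\sigma{\tau\ln M}\Big)\frac{d\tau}\tau .
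\]
Taking $\tau/|\sigma|$ as the variable shifts the range of $\ln\tau$ by $\ln|\sigma|$. The last expression therefore differs from $G_\nu(\sigma)$ by at most $2c_g\big|\sigma\ln|\sigma|\big|/\ln M$. The integral of $|g(\zeta)|$ outside $\mathcal I$ is at most $c_g(\bar\sigma/M+\delta')$. Fix $M$ so large that these two errors add up to at most $\delta/2+c_g\delta'$ for all $|\sigma|\le\bar\sigma$.

It remains to show that $\int_{\mathcal I}\big(g(\zeta)-g(\sigma\varphi z_\nu)\big)d\tau=O(\sqrt{\delta'})$ for $\delta'\le1$, uniformly in $f$ and $\sigma$. The linear part of $g$ contributes $O(\delta')$. So do the blocks that do not contain $z_\nu$, by the sector bound, and the blocks with $p_i\ge2$, by the Lipschitz bound.

Suppose then that the block $i$ containing $z_\nu$ has $p_i=1$, and let $\zeta_0=\pm\sigma\varphi$ be the corresponding component of $\sigma\varphi z_\nu$. If $|\sigma|\le\sqrt{\delta'}$, the sector bound gives the claim. Otherwise $1/\zeta_0'$ and its derivative are $O(1/\sqrt{\delta'})$ on $\mathcal I$. With $\mathsf F(s)=\int_0^sf^i$, integration by parts gives
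\[
\int_{\mathcal I}f^i(\zeta^i)\frac{(\zeta^i)'}{\zeta_0'}\,d\tau
=\Big[\frac{\mathsf F(\zeta^i)}{\zeta_0'}\Big]_{\partial\mathcal I}
-\int_{\mathcal I}\mathsf F(\zeta^i)\Big(\frac1{\zeta_0'}\Big)'d\tau .
\]
The left side is $\int_{\mathcal I}f^i(\zeta^i)+O(\sqrt{\delta'})$. The sector bound gives $\mathsf F(\zeta^i)-\mathsf F(\zeta_0)=O(\delta')$. So the right side is within $O(\sqrt{\delta'})$ of its value for $\zeta^i=\zeta_0$, which is $\int_{\mathcal I}f^i(\zeta_0)$. A small enough $\delta'$ completes the proof. \qedp

\subsection{One linear plan for all the slopes}
A linear controller cannot estimate the slopes and then divide by them. What it can do is apply a pulse, record the response, and use linear combinations of past responses as new amplitudes. Accordingly, a \emph{program} is a finite list of indices $\nu_1,\dots,\nu_J$ and of constant real row vectors $P_{ji}$. For $G\in\mathcal G$ and $\eta\in\R^{n_0}$ it generates
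\begin{equation}\label{prog}
\rho_0=\eta,\qquad\sigma_j=\sum_{i<j}P_{ji}\rho_i,\qquad\rho_j=G_{\nu_j}(\sigma_j),\qquad j=1,\dots,J .
\end{equation}
All these quantities are positively homogeneous in $\eta$.

\begin{lemma}\label{lem:plan}
There is $T_0>2$ with the following property. For every $\delta_0>0$ there are a program, positive rationals $\theta_j$, and distinct rationals $t_j\in(2,T_0)$ such that
\begin{equation}\label{plan}
\Big|\eta+\sum_{j=1}^J\theta_j\e^{-A_0t_j}\rho_j\Big|\le\delta_0|\eta|
\qquad\text{for all }G\in\mathcal G,\ \eta\in\R^{n_0}.
\end{equation}
\end{lemma}

{\it Proof.} Let $\mathcal S_0$ be the set of real functions on $\mathcal G\times\{|\eta|\le1\}$ that are linear combinations of the entries of $\rho_0,\dots,\rho_J$ for some program. Programs can be concatenated, so $\mathcal S_0$ is a vector space of bounded functions. Let $\mathcal S$ be its uniform closure. Let $\mathcal Y=\mathcal S^{n_0}$, with norm $\|\psi\|=\sup|\psi|$, and let $\mathcal Y_{\mathbb C}=\mathcal Y+\mathrm i\mathcal Y$, with the same norm. If $\sigma\in\mathcal S$, then $G_\nu(\sigma)\in\mathcal Y$. We will show that the convex cone $\mathcal C$ generated by the functions $\e^{-A_0t}G_\nu(\sigma)$, with $t>2$, $1\le\nu\le N$ and $\sigma\in\mathcal S_0$, is dense in $\mathcal Y$.

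{\it Step 1: operations available in $\mathcal S$.} Write
\[
G_\nu(\sigma)=\kappa_\nu\sigma+\beta_\nu|\sigma|,\qquad
\kappa_\nu=\tfrac12(\kappa_\nu^++\kappa_\nu^-)\in\mathcal K_\nu,\qquad
\beta_\nu=\tfrac12(\kappa_\nu^+-\kappa_\nu^-).
\]
Let $\bar\beta$ be the vector that stacks all the $\beta_\nu$, and let $\beta$ be any of its entries. Forming $G_\nu(\sigma)\mp G_\nu(-\sigma)$ shows that $\mathcal S$ is closed under multiplication by the entries of $\kappa_\nu$ and under $\sigma\mapsto\beta|\sigma|$.

Let $\sat_b$ denote the projection onto $[-b,b]$. If $\sigma\in\mathcal S$ and $b\ge0$ is a function with $\beta b\in\mathcal S$, then
\begin{equation}\label{sat}
|\beta|\sat_{|\beta|b}(\sigma)=\tfrac12\big(\beta|\sigma+\beta b|-\beta|\sigma-\beta b|\big)\in\mathcal S .
\end{equation}
For $b=k|\sigma|$ the left side is $|\beta|\min\{1,k|\beta|\}\sigma$, which is within $|\sigma|/k$ of $|\beta|\sigma$. Letting $k\to\infty$ shows that $\mathcal S$ is closed under multiplication by $|\beta|$. Replacing $\sigma$ by $|\beta|\sigma$ in \eqref{sat} then gives $\beta^2\sat_b(\sigma)\in\mathcal S$.

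For $\psi\in\mathcal Y$, let $\pi_\nu(\psi)$ be the point of the interval $\psi^\top\mathcal K_\nu$ that is closest to zero. Then $\pi_\nu(\psi)=\sigma-\sat_b(\sigma)$, with $\sigma=\psi^\top B_0z_\nu$ and $b=|(L_0^i)^\top\psi|$, where $i$ is the block of $z_\nu$. The Euclidean norm is a multiple of the spherical average of the absolute values of linear forms. On bounded sets it is thus a uniform limit of finite sums of such absolute values, so $\beta b\in\mathcal S$. Summing over the entries $\beta$, we obtain
\begin{equation}\label{pi}
|\bar\beta|^2\pi_\nu(\psi)\in\mathcal S .
\end{equation}

{\it Step 2: functionals attached to one eigenvalue.} Let $\lambda$ be an eigenvalue of $A_0$, and let $\Lambda'$ be a bounded linear functional on $\mathcal Y_{\mathbb C}$ that vanishes on $(A_0-\lambda I)\mathcal Y_{\mathbb C}$. We claim that $\Lambda'=0$ in each of two cases:
\begin{enumerate}
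\item[(a)] $\Lambda'(G_\nu(\sigma))=0$ for all $\nu$ and all $\sigma\in\mathcal S$;
\item[(b)] $\lambda$ is real, $\Lambda'$ is real on $\mathcal Y$, and $\Lambda'(G_\nu(\sigma))\ge0$ for all $\nu$ and all $\sigma\in\mathcal S$.
\end{enumerate}
We work in $\mathcal Y_{\mathbb C}$ in case (a), and in $\mathcal Y$ in case (b). Let $\Pi$ be the orthogonal projection onto $\ker(A_0-\lambda I)^*$. Since $I-\Pi=(A_0-\lambda I)(A_0-\lambda I)^\dagger$, we have $\Lambda'(\psi)=\Lambda'(\Pi\psi)$. It is enough to find, for each $\psi$ with $\psi=\Pi\psi$, an element $\tilde\psi$ such that
\begin{equation}\label{descent}
\re\Lambda'(\tilde\psi)\ge0,\qquad\re\psi^*\tilde\psi\le-\tfrac12a_0|\psi|^2,\qquad|\tilde\psi|\le c|\psi| .
\end{equation}
Here the last two inequalities hold pointwise, and $c$ does not depend on $\psi$. Indeed, for a small fixed $h>0$ they give $\|\psi+h\tilde\psi\|\le c'\|\psi\|$ with $c'<1$. Then
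\[
\re\Lambda'(\psi)\le\re\Lambda'(\psi+h\tilde\psi)\le c'\|\Lambda'\|\,\|\psi\| .
\]
Taking the supremum over $\psi$ gives $\|\Lambda'\|\le c'\|\Lambda'\|$, and so $\Lambda'=0$.

In case (a), $\Lambda'(\kappa_\nu\sigma)=0$ for all $\sigma\in\mathcal S+\mathrm i\mathcal S$. By \eqref{a0}, the element $\tilde\psi=-\sum_\nu\kappa_\nu\kappa_\nu^\top\psi$ satisfies \eqref{descent}.

In case (b), take
\[
\tilde\psi=\sum_\nu G_\nu(-\psi^\top\kappa_\nu)+M\sum_\nu G_\nu\big(-|\bar\beta|^2\pi_\nu(\psi)\big),
\]
with $M>0$. By Step 1 and \eqref{pi}, all the arguments belong to $\mathcal S$, so $\Lambda'(\tilde\psi)\ge0$. For every $\kappa\in\mathcal K_\nu$ we have $(\psi^\top\kappa)\,\pi_\nu(\psi)\ge\pi_\nu(\psi)^2$. Let $c_1$ be an upper bound on $(\sum_\nu|\kappa_\nu|^2)^{1/2}$ over $\mathcal G$. Applying \eqref{a0} to both sums gives
\[
\psi^\top\tilde\psi\le\big(-a_0+c_1|\bar\beta|-Ma_0|\bar\beta|^2\big)|\psi|^2 .
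\]
The choice $M=c_1^2/(2a_0^2)$ yields \eqref{descent}.

{\it Step 3: density.} We use the asymptotic argument of \cite{brammer}. If $\mathcal C$ is not dense, the Hahn--Banach theorem gives a bounded functional $\Lambda\ne0$ on $\mathcal Y$ that is nonnegative on the closure of $\mathcal C$. Extend it complex-linearly. Let $E_\lambda$ be the spectral projections of $A_0$. Then
\[
\Lambda(\e^{-A_0t}\psi)=\sum_{\lambda,k}\e^{-\lambda t}\frac{t^k}{k!}\Lambda_{\lambda,k}(\psi),\qquad
\Lambda_{\lambda,k}(\psi):=\Lambda\big((\lambda I-A_0)^kE_\lambda\psi\big).
\]
Not all the $\Lambda_{\lambda,k}$ are zero. Among the nonzero ones, let $\lambda_0$ be the least value of $\re\lambda$, and let $k_0$ be the largest $k$ that occurs with $\re\lambda=\lambda_0$. By the choice of $k_0$, each $\Lambda_{\lambda,k_0}$ with $\re\lambda=\lambda_0$ vanishes on $(A_0-\lambda I)\mathcal Y_{\mathbb C}$. For $\psi=G_\nu(\sigma)$ with $\sigma\in\mathcal S$, as $t\to\infty$,
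\[
0\le k_0!\,t^{-k_0}\e^{\lambda_0t}\Lambda(\e^{-A_0t}\psi)
=\sum_{\re\lambda=\lambda_0}\e^{-(\lambda-\lambda_0)t}\Lambda_{\lambda,k_0}(\psi)+o(1).
\]
The sum is a real almost periodic function of $t$, so it is nonnegative for all $t$.

If $\lambda_0$ is not an eigenvalue, the mean of the sum is zero. If it is one, the mean is $\Lambda_{\lambda_0,k_0}(\psi)$. This is nonnegative for all $\nu$ and $\sigma$, so it is again zero by case (b). A nonnegative almost periodic function with zero mean vanishes identically, so all the coefficients of the sum are zero. By case (a), $\Lambda_{\lambda,k_0}=0$ whenever $\re\lambda=\lambda_0$. This contradicts the choice of $k_0$.

{\it Step 4: a horizon that does not depend on $\delta_0$.} The function $-\eta$ belongs to $\mathcal Y$. By density and homogeneity, \eqref{plan} holds with $\delta_0=1/2$ for some program, weights $\theta_j\ge0$ and times $t_j>2$. Fix $T_0>\max_jt_j$.

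The residual on the left of \eqref{plan} is a linear function of $\rho_0,\dots,\rho_J$. We may therefore append a copy of the program that takes this residual in place of $\eta$, with the same weights and times. With $k$ copies, \eqref{plan} holds with $\delta_0=2^{-k}$, and all the times still lie in $(2,T_0)$. An arbitrarily small perturbation makes the weights positive and rational, and the times distinct and rational. \qedp

\subsection{The controller and the end of the proof}\label{sec:finish}
{\it Parameters.} Choose an integer period $T\ge T_0+1$ so large that $|\e^{A_1T}|\le\vartheta/2$, where $\vartheta:=\e^{-\alpha T}/2$. Apply Lemma \ref{lem:plan} with $\delta_0=\vartheta/(4|\e^{A_0T}|)$. Let $\bar\sigma$ be one plus the maximum of $|\sigma_j|$ over $j$, $G\in\mathcal G$ and $|\eta|\le1$.

Two parameters, $\delta$ and $\mu$, will be fixed at the end, in this order. Given $\delta$, take $\varphi$ from Lemma \ref{lem:pulse} and extend it with period one. Let $1/\mu$ be a large multiple of $2J+2$ and of the denominators of all the $\theta_j$ and $t_j$. Put $\varepsilon=\mu^3$.

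{\it Schedule.} We describe the controller on $[0,T)$ and repeat it periodically. With $h=1/(2J+2)$ and $s_j=1+2jh$, define
\[
\begin{array}{lll}
\text{the windows}&\mathcal W_j=[s_j,\ s_j+h),&j=0,\dots,J,\\
\text{the probes}&\mathcal P_j=[s_j-h,\ s_j-h+\mu^2),&j=1,\dots,J,\\
\text{the actions}&\mathcal A_j=[t_j,\ t_j+\mu\theta_j),&j=1,\dots,J.
\end{array}
\]
For small $\mu$ these intervals are disjoint and lie in $[1,T)$. Their endpoints are multiples of $\varepsilon$. We call the probes and the actions \emph{bursts}.

{\it Registers.} On the unobservable subspace of $(A,C)$ we have $H=0$, hence $ZA=A_0Z$. The spectrum of $A$ on this subspace is disjoint from that of $A_0$, so $Z$ vanishes there. Using the pseudoinverse of the observability Gramian, we can thus find continuous matrices $\Gamma_j(t)$ with
\[
\int_{\mathcal W_j}\Gamma_j(t)C\e^{A(t-s_j)}dt=\e^{-A_0s_j}Z .
\]
Put $\Theta_j(t)=\int_t^{s_j+h}\Gamma_j(s)C\e^{A(s-t)}ds$. The controller has registers $r_0,\dots,r_J\in\R^{n_0}$ with
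\[
\dot r_j=\begin{cases}-r_j/\mu,&t\in[0,1),\\ \Gamma_j(t)y-\Theta_j(t)Bu,&t\in\mathcal W_j,\\ 0,&\text{otherwise.}\end{cases}
\]
Let $\bar\eta(t):=\e^{-A_0t}\eta(t)$. By variation of constants, the value of $r_j$ after $\mathcal W_j$ is exactly
\begin{equation}\label{reg}
r_j=\bar\eta(s_j)+\e^{-1/\mu}r_j(0)+\int_{\mathcal W_j}\Theta_jLv\,dt .
\end{equation}
The program is run on the registers through
\[
\hat\rho_0=r_0,\qquad\hat\rho_j=\frac1\mu\e^{A_0(s_j-h)}(r_j-r_{j-1}),\qquad\hat\sigma_j=\sum_{i<j}P_{ji}\hat\rho_i .
\]
The pulse amplitude is $a(t)=\hat\sigma_jz_{\nu_j}/\mu$ on $\mathcal P_j\cup\mathcal A_j$, and $a(t)=0$ outside the bursts. It is constant on each burst, since $\hat\sigma_j$ involves only $r_0,\dots,r_{j-1}$.

{\it Inner loop.} Let $\Phi(\tau)$ and $\Phi_u(\tau)$ be the matrices, built from the derivatives of $\varphi$, for which
\[
\Phi'=A_2\Phi+E_2\Phi_u,\qquad H_2\Phi=\varphi I_p .
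\]
They vanish near the integers. Let $\Sigma_\varepsilon$ multiply the $k$th coordinate of each chain by $\varepsilon^{k-1}$. Let $\hat\xi$ be the estimate of $\xi$ in which the first coordinate of each chain is computed from $z$ and the other coordinates from $\hat x$. Choose $K_2$ so that $A_2+E_2K_2$ is Hurwitz, and set
\begin{equation}\label{inner}
\tilde u=\diag(\varepsilon^{-n_1},\dots,\varepsilon^{-n_p})
\Big[K_2\big(\Sigma_\varepsilon\hat\xi-\Phi(t/\varepsilon)a\big)+\Phi_u(t/\varepsilon)a\Big].
\end{equation}
Equations \eqref{obs} and \eqref{inner}, together with the registers, define a linear $T$-periodic controller with state $(\hat x,r)$, where $r=(r_0,\dots,r_J)$. It does not depend on $f$.

\medskip
{\it Proof of Theorem \ref{thm:main}, concluded.} We use the coordinates $\bar\chi=(\eta,w,\bar\xi,r)$, where $\bar\xi=\Sigma_\varepsilon\xi$. Since the controller is linear and $\mathcal F_\ell$ is dilation invariant, we may assume $|\bar\chi(0)|=1$. Let $G\in\mathcal G$ be the tuple that Lemma \ref{lem:pulse} assigns to the nonlinearity $\mu f(\cdot/\mu)\in\mathcal F_\ell$. Let $\sigma_j$ and $\rho_j$ be given by \eqref{prog} for this $G$ and for $\eta=\eta(0)$.

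No constant below depends on $\mu$, $f$ or $\bar\chi(0)$. The constants in $O(\cdot)$ may depend on $\delta$ and $\varphi$. Those written $c$ or $c_2$ do not.

{\it Step 1: tracking.} Suppose that $|\hat\sigma_j|\le\bar\sigma$ for all the bursts that begin before some time $\bar t\le T$. On $[0,\bar t]$ we then have $|a|=O(1/\mu)$ and $\int|a|=O(1)$. The error $e=\bar\xi-\Phi(t/\varepsilon)a$ is continuous, because $a$ jumps only where $\Phi$ vanishes. Moreover $\Sigma_\varepsilon(\hat\xi-\xi)=O(\varepsilon)|w|$. Hence \eqref{nf3} and \eqref{inner} give
\begin{equation}\label{err}
\varepsilon\dot e=(A_2+E_2K_2)e+O(\varepsilon)\big(|z|+|w|\big),\qquad z=\varphi(t/\varepsilon)a+H_2e .
\end{equation}
For small $\varepsilon$, a quadratic Lyapunov function for $A_2+E_2K_2$ yields
\[
|e(t)|\le O(1)\e^{-ct/\varepsilon}+O(\varepsilon)\big(1/\mu+\sup|w|\big),
\]
with $c>0$. Equation \eqref{nf2} yields $\sup|w|\le O(1)\big(1+\int|e|\big)$. Combining the two bounds and using $\varepsilon/\mu=\mu^2$, we get $\sup|w|=O(1)$ and
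\begin{equation}\label{track}
\int_0^{\bar t}|e|\,dt=O(\mu^2),\qquad|e|+\varepsilon|\dot e|=O(\mu^2)\quad\text{on }[1,\bar t\,].
\end{equation}

{\it Step 2: the effect of a burst.} Divide a burst with index $j$ into cells $[t',t'+\varepsilon]$. By \eqref{track}, on each cell the curve $\zeta(\tau)=\mu z(t'+\varepsilon\tau)$ and its derivative are within $O(\mu^3)$ of $\hat\sigma_j\varphi z_{\nu_j}$ and its derivative. For small $\mu$, Lemma \ref{lem:pulse} applies and gives
\[
\Big|\frac\mu\varepsilon\int_{t'}^{t'+\varepsilon}g(z)\,dt-G_{\nu_j}(\hat\sigma_j)\Big|\le\delta .
\]
Let the burst start at $t_*$ and have length $\mu\theta$, so that $\theta=\mu$ for a probe and $\theta=\theta_j$ for an action. We have $\dot{\bar\eta}=\e^{-A_0t}g(z)$, and $\e^{-A_0t}$ varies by $O(\mu)$ on the burst. Summing over the cells,
\begin{equation}\label{burst}
\bar\eta(t_*+\mu\theta)-\bar\eta(t_*)=\theta\,\e^{-A_0t_*}\big(G_{\nu_j}(\hat\sigma_j)+\varrho\big),\qquad|\varrho|\le\delta+O(\mu).
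\end{equation}
Outside the bursts $z=H_2e$. There, by \eqref{track}, both the integral of $|v|$ and the total variation of $\bar\eta$ are $O(\mu^2)$.

{\it Step 3: the registers run the program.} By \eqref{reg}, $r_j=\bar\eta(s_j)+O(\mu^2)$ after $\mathcal W_j$. The only burst between $s_{j-1}$ and $s_j$ is $\mathcal P_j$. So \eqref{burst} gives
\[
\hat\rho_0=\eta(0)+O(\mu^2),\qquad|\hat\rho_j-G_{\nu_j}(\hat\sigma_j)|\le\delta+O(\mu).
\]
The estimate of $\hat\rho_j$ uses Step 1 only with $\bar t=s_j+h$, that is, only the bounds on $\hat\sigma_1,\dots,\hat\sigma_j$. Since the maps $G_\nu$ have a common Lipschitz constant, induction on $j$ gives
\begin{equation}\label{sim}
|\hat\sigma_j-\sigma_j|+|\hat\rho_j-\rho_j|\le c\delta+O(\mu).
\end{equation}
At each stage of the induction, the estimates of $\hat\rho_0,\dots,\hat\rho_j$ give $|\hat\sigma_{j+1}-\sigma_{j+1}|\le1$, provided that $\delta$ and then $\mu$ are small. Hence $|\hat\sigma_{j+1}|\le\bar\sigma$, and the induction continues. The hypothesis of Step 1 therefore holds with $\bar t=T$.

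{\it Step 4: contraction over a period.} The probes change $\bar\eta$ by $O(\mu)$. By \eqref{burst} and \eqref{sim}, $\bar\eta(T)$ is within $c\delta+O(\mu)$ of $\eta(0)+\sum_j\theta_j\e^{-A_0t_j}\rho_j$. By \eqref{plan} and the choice of $\delta_0$,
\[
|\eta(T)|\le\tfrac14\vartheta|\eta(0)|+c\delta+O(\mu).
\]
Since $\int_0^1\varphi\le2$ and $|\sigma_j|\le c|\eta(0)|$, we also have $\int_0^T|z|\le c|\eta(0)|+c\delta+O(\mu)$. Furthermore, $\bar\xi(T)=e(T)=O(\mu^2)$ and $r_j(T)=\eta(0)+O(\mu)$. With \eqref{nf2}, this gives a constant $c_2\ge1$ such that
\[
|w(T)|+|\bar\xi(T)|+|r(T)|\le\tfrac12\vartheta|w(0)|+c_2|\eta(0)|+c\delta+O(\mu).
\]
Define the norm $V(\bar\chi)=(4c_2/\vartheta)|\eta|+|w|+|\bar\xi|+|r|$. The last two displays imply
\[
V(\bar\chi(T))\le\tfrac12\vartheta V(\bar\chi(0))+c\delta+O(\mu),
\]
and $V(\bar\chi(0))\ge1$. If $\delta$ and then $\mu$ are small enough, we obtain $V(\bar\chi(T))\le\vartheta V(\bar\chi(0))$.

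{\it Step 5: disturbances.} Suppose first that $|d|\le\varepsilon^2$ on $[0,T]$, still with $|\bar\chi(0)|=1$. After its window, each register now drifts by $O(\varepsilon^2)$. Define $\hat\sigma_j$ and $a$ from the values that the registers have at the ends of their windows. The amplitude actually applied differs from $a$ by $O(\varepsilon^2/\mu^2)=O(\varepsilon)$. Thus the differential equation in \eqref{err} gains a term $O(\varepsilon)$, while \eqref{nf1}, \eqref{nf2} and \eqref{reg} gain terms $O(\varepsilon^2)$. These terms are absorbed by the remainders in Steps 1--4, whose conclusions are unchanged. We now fix $\delta$ and $\mu$ so that the contraction holds for all such $d$.

With the controller fixed, the closed-loop vector field has a linear growth bound that is uniform in $f$. If $\sup_{[0,T]}|d|>\varepsilon^2|\bar\chi(0)|$, Gronwall's inequality bounds $V(\bar\chi(T))$ by a constant times $\sup_{[0,T]}|d|$. Hence there is $c_3$, which depends on the controller but not on $f$, such that in all cases
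\begin{equation}\label{period}
V(\bar\chi(T))\le\tfrac12\e^{-\alpha T}V(\bar\chi(0))+c_3\sup_{[0,T]}|d| .
\end{equation}
We iterate \eqref{period} and use Gronwall's inequality within each period. This gives \eqref{iss} with $\alpha'=\alpha+(\ln2)/T$. The case $d=0$ is statement 1). \qedp

\section{Conclusions}\label{sec:concl}
We have considered continuous-time Lur'e systems with time-invariant nonlinearities in bounded sectors, with a Lipschitz bound on those of a vector argument. When the arguments are measured and the system is right invertible, the only obstruction to absolute stabilization is a linear member of the sector that cannot be stabilized. This obstruction can be detected from data, and in its absence a linear periodic controller is enough.

The construction uses high gain and memory, and the plan of Lemma \ref{lem:plan} comes from a density argument. It remains open how small the order and the gains can be, and whether a memoryless periodic gain would suffice. Unbounded sectors and noisy data are not treated here.

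\end{document}
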